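\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pool}{\textsc{Pool}}

\title{\LARGE \bf Closing the Regret Gap in Multi-fidelity Bandits\\ via Pooled Reward Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-fidelity bandit, each arm can be sampled at $M$ fidelities with known costs and bias bounds, under a budget $\Lambda$. The upper and lower regret bounds of Kandasamy et al.\ (2016) can differ by an arbitrarily large factor, and closing this gap was left open. We close it with an algorithm that pools samples across fidelities. The algorithm attains the exact asymptotic constant for Gaussian and Bernoulli rewards. At every finite budget, not knowing the best fidelity of each arm only replaces $\log\Lambda$ by $\log\Lambda+M$, up to a universal factor. We prove that the additive $M$ is unavoidable in general.
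\end{abstract}

\section{INTRODUCTION}

Many decisions can be evaluated through cheap approximations. An advertisement can be shown for an hour instead of a week, and a design can be simulated on a coarse grid. The multi-fidelity bandit of Kandasamy, Dasarathy, P\'oczos and Schneider \cite{kand} adds such approximations to the Multi-armed Bandit problem \cite{lai,ls}. Each sub-optimal arm has a fidelity at which it is cheapest to rule out, but that fidelity depends on the unknown means.

The MF-UCB algorithm of \cite{kand} climbs through the fidelities according to fixed thresholds. It meets the lower bound of \cite{kand} on some arms only, and that paper poses the gap as an open problem. The obstacle it identifies is that learning which fidelity is best seems to require the very samples that one wants to save.

We get around this obstacle with an idea from transfer learning. For a sequence of similar bandit problems, Rahul and Katewa \cite{rk} put \emph{all} samples of an arm into one estimate and widen its confidence interval by the \emph{average} bias bound of those samples. They intersect this interval with an ordinary one, so that an unhelpful pool does no harm. In our problem the agent also chooses where the samples come from. Because of pooling, it only has to choose well on average. Because of the intersection, it only has to do so with constant probability.

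\noindent\textbf{Related Work:} A minimum of bias-widened confidence bounds already appears in MF-UCB, which keeps the fidelities separate. It is also used for biased offline data \cite{cl} and for proxies that improve with use \cite{lu}. Weighted pooling across similar tasks is studied in \cite{wz}, and sharp constants for transfer from a given data set in \cite{prev}.

For multi-fidelity best-arm identification, \cite{p22} uses fixed switching thresholds, and \cite{p24} is optimal in the limit of vanishing error probability. The closest work on choosing fidelities is \cite{wang}, to which we owe the view of this choice as an inner bandit problem whose rewards are margins divided by square roots of costs. That method takes prior bounds on the two largest means as input, and the regret studied in \cite{wang} is defined differently. Our asymptotic constant is of the Graves--Lai type \cite{gl}. An asymptotic result alone does not answer the objection in \cite{kand}, because its lower-order terms can hide expensive samples of every arm. Our finite-budget bound has no such terms.

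This paper makes three contributions.\\
(i) We give an algorithm that matches the lower bound on every arm, with the exact asymptotic constant and with a bound that is uniform over instances and budgets.\\
(ii) We determine the price of not knowing the best fidelity. It is governed by a Kraft-type inequality, which is sufficient and, in general, necessary.\\
(iii) We obtain a nearly instance-optimal cost for best-arm identification at every confidence level, without prior estimates of the means.

\noindent\textbf{Notations:} We write $[K]=\{1,\dots,K\}$, $x_+=\max\{x,0\}$ and $1/0=\infty$. The indicator of $E$ is $\mathds{1}\{E\}$. Logarithms are natural.

\section{PRELIMINARIES AND PROBLEM STATEMENT}

There are $K\ge2$ arms and $M$ fidelities with known costs $1=\lambda_1\le\dots\le\lambda_M$. Pulling arm $k$ at fidelity $m$ costs $\lambda_m$ and returns an independent sample from a fixed distribution with unknown mean $\mu_{k,m}\in[0,1]$. The noise $Z$ of a sample is $1$-sub-Gaussian, that is, $\E e^{aZ}\le e^{a^2/2}$ for all real $a$. The true mean of arm $k$ is $\mu_k\triangleq\mu_{k,M}$. Let $k_*$ be an optimal arm, $\mu_*=\mu_{k_*}$ and $\Delta_k=\mu_*-\mu_k$.

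\begin{assumption}\label{as}
There are known $\zeta_1,\dots,\zeta_M\in[0,1]$, with $\zeta_M=0$, such that $|\mu_{k,m}-\mu_k|\le\zeta_m$ for all $k,m$.
\end{assumption}

We do not require the $\zeta_m$ to decay, or even to be ordered. The agent has a known budget $\Lambda\ge3$. A pull that would exceed the budget uses up what remains and returns nothing. If $B_k$ is the amount spent on arm $k$, then $\sum_kB_k=\Lambda$, and the regret is\footnote{In \cite{kand} the remainder is charged at rate $\mu_*\ge\Delta_k$. Our lower bounds therefore hold under that convention too. Our upper bounds grow by at most $1$ if the remainder is spent on the same arm at fidelity $1$.}
\begin{align*}
R_\Lambda=\sum_k\Delta_k\E[B_k].
\end{align*}
Sums weighted by $\Delta_k$ run over the sub-optimal arms.

Put $\nu_{k,m}=\mu_{k,m}+\zeta_m\in[\mu_k,2]$. Fidelity $m$ can rule out arm $k$ only if the \emph{margin} $g_{k,m}\triangleq(\mu_*-\nu_{k,m})_+$ is positive. Note that $g_{k,m}\le g_{k,M}=\Delta_k\le1$.

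Let $d(x,y)=(x-y)^2/2$. For rewards in $[0,1]$, one may instead take $d$ to be the Bernoulli relative entropy. In both cases $d(x,y)\ge(x-y)^2/2$. Let $d^+(x,y)$ equal $d(x,y)$ if $x<y$, and $0$ otherwise. For positive \emph{multipliers} $L=(L_1,\dots,L_M)$, define
\begin{align*}
c_k&=\min_m\frac{\lambda_m}{g_{k,m}^2}, &
\kappa_k&=\min_m\frac{\lambda_m}{d^+(\mu_{k,m},\mu_*-\zeta_m)},\\
c_k^L&=\min_m\frac{L_m\lambda_m}{g_{k,m}^2}, &
H_L&=\sum_k\Delta_kc_k^L .
\end{align*}
We always have $c_k\ge1$. Up to constants, the asymptotic lower bound of \cite{kand} is $\sum_k\Delta_kc_k\log\Lambda$. The problem is to decide whether it can be attained, and at which budgets.

\section{ALL FIDELITY TRANSFER UCB (AFT-UCB)}

We recall where MF-UCB loses, construct a pooled confidence bound, and then state the algorithm.

\subsection{MF-UCB Algorithm \cite{kand}}

MF-UCB keeps one confidence bound for each fidelity. It leaves fidelity $m$ when the confidence radius falls below $\gamma_m=\zeta_m\sqrt{\lambda_m/\lambda_{m+1}}$. Under a decay condition on the $\zeta_m$, its regret bound charges arm $k$ an amount of order $\Delta_k\lambda_m\log\Lambda/g_{k,m}^2$. Here $m$ is the first fidelity with $g_{k,m}>2\gamma_m$, or $M$ if there is none. When $M=2$ and $g_{k,1}=\Delta_k\le2\gamma_1$, this exceeds the lower bound by the factor $\lambda_2$, which is arbitrary. Spending equally on all fidelities avoids this loss, but can waste a factor $M$.

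\subsection{The Pooled Confidence Bound}

The routine $\Pool(k,F,s,\ell)$ takes an arm $k$, a scale $s$, a non-empty set $F$ of fidelities with costs at most $s$, and a level $\ell>0$. Each call uses fresh samples. A sample $X$ of fidelity $m$ is recorded as $Y=X+\zeta_m$ and has weight
\begin{align*}
w_m=\sqrt{\lambda_m/s}\le1 .
\end{align*}
After $n\ge1$ samples of fidelity $m$ in this call, its score is
\begin{align}\label{score}
\frac1n\Big(\sum_{i=1}^nY_{m,i}-\frac1{w_m}\Big)+2w_m .
\end{align}
An unsampled fidelity has score $-\infty$. The routine repeatedly samples a fidelity in $F$ with the smallest score. The term $2w_m$ penalizes cost. The term $1/w_m$ provides optimism at a constant confidence level, in the spirit of \cite{moss}.

Let $(m_i,Y_i)$ be the samples in the order drawn, and let $v=\sum_iw_{m_i}^2$. The routine stops as soon as $v\ge28|F|+4\ell$, and returns
\begin{align}\label{pool}
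U=\frac{\sum_iw_{m_i}Y_i+v/4+2\ell}{\sum_iw_{m_i}} .
\end{align}
As in \cite{rk}, the bias allowance in \eqref{pool} is an average of the bias bounds of the individual samples. The weights make $v$ both the variance proxy of the pooled noise and the amount spent divided by $s$, whichever fidelities are chosen. The analysis uses one standard inequality.

\begin{lemma}\label{ville}
Suppose that, given the past, $Z_i$ is $1$-sub-Gaussian and $u_i$ is a constant. Then for $a,b>0$,
\begin{align*}
\Pr\Big\{\exists n:\ \sum_{i\le n}u_iZ_i\ge a\sum_{i\le n}u_i^2+b\Big\}\le e^{-2ab}.
\end{align*}
\end{lemma}
\begin{proof}
Apply Ville's maximal inequality to the non-negative supermartingale $\exp(2a\sum_{i\le n}u_iZ_i-2a^2\sum_{i\le n}u_i^2)$.
\end{proof}

\begin{lemma}\label{valid}
A call costs at most $s(29|F|+4\ell)$, and $\Pr\{U<\mu_k\}\le e^{-\ell}$.
\end{lemma}
\begin{proof}
The cost is $sv$, and the last sample adds at most $1$ to $v$. Let $W=\sum_iw_{m_i}(Y_i-\nu_{k,m_i})$. Since $\nu_{k,m}\ge\mu_k$ for all $m$, the event $U<\mu_k$ implies $-W>v/4+2\ell$. Now use Lemma \ref{ville} with $a=1/4$ and $b=2\ell$.
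\end{proof}

The next lemma is the main step. The pool competes with the best fidelity in $F$, although $|F|$ and $\ell$ enter its cost only through a sum.

\begin{lemma}\label{width}
If $\nu_{k,m_0}+4w_{m_0}\le\theta$ for some $m_0\in F$, then $\Pr\{U<\theta\}\ge3/4$.
\end{lemma}
\begin{proof}
Generate an infinite sequence of samples for each fidelity in advance. Let $S_{m,n}$ be the sum of the first $n$ noises of fidelity $m$, and put
\begin{align*}
\xi_m=\sup_{n\ge0}\,(-w_mS_{m,n}-nw_m^2)\ge0 .
\end{align*}
Lemma \ref{ville} gives $\Pr\{\xi_m>x\}\le e^{-2x}$, so $\E\xi_m\le1/2$. With $W$ as in the previous proof, consider the events
\begin{align}
w_{m_0}S_{m_0,n}&<2nw_{m_0}^2+1\quad\text{for all }n,\label{e1}\\
\textstyle\sum_{m\in F}\xi_m&\le4|F|,\label{e2}\\
W&<v/4+6.\label{e3}
\end{align}
By Lemma \ref{ville} and Markov's inequality, the probability that one of them fails is at most $e^{-4}+1/8+e^{-3}<1/4$. Suppose that all three hold.

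By \eqref{e1}, the score of $m_0$ never exceeds $\nu_{k,m_0}+4w_{m_0}\le\theta$. So every selected fidelity has score at most $\theta$ when it is selected. Let fidelity $m$ be sampled $N_m\ge1$ times in total, and put $n=N_m-1$. If $n\ge1$, then \eqref{score} at its last selection gives
\begin{align*}
nw_m(\nu_{k,m}-\theta)&\le1-w_mS_{m,n}-2nw_m^2\\
&\le1+\xi_m-nw_m^2 .
\end{align*}
This is also true for $n=0$. Since $\nu_{k,m}\le2$, $\theta\ge0$ and $w_m\le1$, including the last sample yields
\begin{align*}
N_mw_m(\nu_{k,m}-\theta)\le4+\xi_m-N_mw_m^2,
\end{align*}
which holds for $N_m=0$ as well. By \eqref{e2}, the right sides add up to at most $8|F|-v$. Using \eqref{pool} and \eqref{e3},
\begin{align*}
(U-\theta)\sum_iw_{m_i}&\le8|F|-v+W+v/4+2\ell\\
&<8|F|+6+2\ell-v/2\le0,
\end{align*}
because $v\ge28|F|+4\ell$.
\end{proof}

\subsection{AFT-UCB Algorithm}

The algorithm accepts any multipliers with
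\begin{align}\label{kraft}
\min_mL_m\ge\log\Lambda,\qquad\sum_m\frac1{L_m}\le1 .
\end{align}
The default is $L_m=\log\Lambda+M$. The index of an arm is the minimum of one single-fidelity bound and all pooled bounds obtained for that arm so far.

(i) \emph{Opening stage.} This stage serves only to make the asymptotic constant exact. Let $n_0=\lfloor\sqrt{\log\Lambda}/\sum_m\lambda_m\rfloor$, and skip the stage if $n_0=0$. Otherwise, pull each pair $(k,m)$ exactly $n_0$ times and obtain averages $\hat\mu_{k,m}$. Set
\begin{align*}
\hat d_{k,m}&=d^+\big(\hat\mu_{k,m},\ \max_i\hat\mu_{i,M}-\zeta_m\big),\\
\hat\kappa_k&=\min_m\lambda_m/\hat d_{k,m}.
\end{align*}
For each $k$ with $\hat\kappa_k\le\sqrt{n_0}$, let $\hat m$ attain this minimum. Draw
\begin{align*}
N=1+\big\lfloor(1+n_0^{-1/4})(\log\Lambda)/\hat d_{k,\hat m}\big\rfloor
\end{align*}
fresh samples at fidelity $\hat m$, with average $\bar X$. Form the bias-widened KL-UCB bound \cite{klucb}
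\begin{align}\label{q1}
q_{1k}=\zeta_{\hat m}+\sup\{y\le1:\ Nd^+(\bar X,y)\le\log\Lambda\}.
\end{align}
In all other cases, set $q_{1k}=\infty$.

(ii) \emph{Episodes.} Episode $j$ of an arm makes one call for each integer $h$ such that
\begin{align*}
F_{j,h}=\{m:\ 2^{h-1}<L_m\le2^h,\ \lambda_m\le2^{j-h}\}
\end{align*}
is non-empty. The call has scale $2^{j-h}$, which shares the effort among the groups as in universal search \cite{levin}. Algorithm \ref{alg} puts the two stages together.

\begin{algorithm}
\caption{AFT-UCB}\label{alg}
\begin{algorithmic}
\Require Budget $\Lambda$, costs $\lambda_m$, bias bounds $\zeta_m$, divergence $d$, multipliers $L$ satisfying \eqref{kraft}
\State run the opening stage
\State set $q_k\gets q_{1k}$ and $j_k\gets1$ for all $k\in[K]$
\While{budget remains}
  \State select $k\in\arg\max_iq_i$
  \For{each $h$ with $F_{j_k,h}\ne\emptyset$}
    \State $U\gets\Pool(k,F_{j_k,h},2^{j_k-h},2\log\Lambda)$
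    \State $q_k\gets\min\{q_k,U\}$
  \EndFor
  \State $j_k\gets j_k+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{episode}
Episode $j$ costs at most $45\cdot2^j$. If arm $k$ is sub-optimal and $2^j\ge32c_k^L$, then its episode $j$ returns a value below $\mu_*$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
By \eqref{kraft}, the non-empty groups satisfy $\sum_h2^{-h}|F_{j,h}|\le1$ and $\sum_h2^{-h}\le2/\log\Lambda$. Lemma \ref{valid} bounds the cost by
\begin{align*}
2^j\sum_h2^{-h}\big(29|F_{j,h}|+8\log\Lambda\big)\le45\cdot2^j .
\end{align*}
Let $m$ attain $c_k^L$, and let $2^{h-1}<L_m\le2^h$. Then $2^{j-h}\ge16\lambda_m/g_{k,m}^2\ge\lambda_m$. Hence $m\in F_{j,h}$ and $4w_m\le g_{k,m}$. Lemma \ref{width} applies with $\theta=\mu_*$.
\end{proof}

\section{REGRET ANALYSIS}

We give the upper bound first and then show that it is tight. An instance is \emph{interior} if all its means lie in $(0,1)$.

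\begin{theorem}\label{upper}
For every instance, every $\Lambda\ge3$ and every $L$ satisfying \eqref{kraft}, AFT-UCB has
\begin{align}\label{main}
R_\Lambda\le C\sum_k\Delta_k\min_m\frac{L_m\lambda_m}{g_{k,m}^2},
\end{align}
where $C\le9000$ is universal. If $L_M=O(\log\Lambda)$, as with the default multipliers, then on every interior instance
\begin{align}\label{asym}
\limsup_{\Lambda\to\infty}\frac{R_\Lambda}{\log\Lambda}\le\sum_k\Delta_k\kappa_k .
\end{align}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{theorem}\label{lower}
Let the rewards be unit-variance Gaussian or Bernoulli, and let $d$ be the corresponding relative entropy.

(i) If a policy has $R_\Lambda=o(\Lambda^p)$ for all $p>0$ on all interior instances, then on each of them
\begin{align*}
\liminf_{\Lambda\to\infty}\frac{R_\Lambda}{\log\Lambda}\ge\sum_k\Delta_k\kappa_k .
\end{align*}

(ii) Let $M\ge2$ and $0<\zeta_m\le1/4$ for $m<M$. Let $L$ be any positive multipliers, and put $\Delta=\frac12\min_{m<M}\zeta_m$ and $P=\max_{m<M}L_m\lambda_m$. Suppose that, at a given budget $\Lambda$, some policy has $R_\Lambda\le H_L$ on all interior instances. Then
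\begin{align}\label{nec1}
L_m\ge\frac1{52}\log\frac{\Lambda\Delta^2}{K\lambda_m^{5/2}}\quad\text{for all }m .
\end{align}
If also $\Lambda\ge48KP/\Delta^2$, then
\begin{align}\label{nec2}
\min\Big\{\sum_{m<M}\frac1{L_m},\ \frac{\lambda_M}{P}\Big\}\le5760 .
\end{align}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

We draw four conclusions. First, \eqref{asym} and Theorem \ref{lower}(i) close the gap of \cite{kand}. The optimal regret is $(\sum_k\Delta_k\kappa_k+o(1))\log\Lambda$, so it was the upper bound whose order had to change.

Second, the default multipliers give
\begin{align}\label{default}
R_\Lambda\le C(\log\Lambda+M)\sum_k\Delta_kc_k .
\end{align}
No other term appears. In particular, the bound does not charge even one pull of an expensive fidelity to an arm that can be ruled out much more cheaply.

Third, the factor in \eqref{default} cannot be improved in general. Take $\lambda_m\le2$ and $\zeta_m\in[1/8,1/4]$ for $m<M$, with $\lambda_M\ge M\ge2$ and $\Lambda\ge2^{16}K\max\{K,M\}$. Suppose that $R_\Lambda\le A\sum_k\Delta_kc_k$ on all instances. Then \eqref{nec1} with $m=1$ gives $A\ge(\log\Lambda)/104$. Either $A>M$, or \eqref{nec2} applies and gives $A\ge M/11520$. Hence $A=\Omega(\log\Lambda+M)$.

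Fourth, the overhead can be distributed unevenly. The choice $L_m=\log\Lambda+4m\log^2(m+1)$ satisfies \eqref{kraft} and does not involve $M$. When the top fidelity is expensive and the budget is large, Theorem \ref{lower}(ii) shows that both conditions in \eqref{kraft} are necessary, up to constants, for the multipliers of the biased fidelities.

The pooled bound also applies to best-arm identification. A procedure is \emph{$\delta$-correct} if, whenever the optimal arm is unique, it stops almost surely and names that arm with probability at least $1-\delta$. Let $\mu_{(2)}$ be the second largest true mean, and define
\begin{align*}
c_k(\theta)&=\min_m\lambda_m/(\theta-\nu_{k,m})_+^2\qquad(k\ne k_*),\\
c_{k_*}(\theta)&=\min_m\lambda_m/(\mu_{k_*,m}-\zeta_m-\theta)_+^2,\\
G&=\inf_{\mu_{(2)}<\theta<\mu_*}\ \sum_{k=1}^Kc_k(\theta).
\end{align*}

\begin{theorem}\label{bai}
For $0<\delta\le1/4$, there is a $\delta$-correct procedure whose expected cost is at most
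\begin{align*}
C'G\big(\log(K/\delta)+M+\log\log(4G)\big),
\end{align*}
where $C'$ is universal. For unit-variance Gaussian rewards, every $\delta$-correct procedure has expected cost at least $G\log\frac1{2.4\delta}$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\section{NUMERICAL EXAMPLE}

The values below are computed from the formulas; they are not simulation results. Take $M=2$, $\lambda_2=100$, $\zeta_1=0.2$ and $\mu_*=0.7$, so that $2\gamma_1=0.04$. The last column is the value of $\lambda_m/g_{k,m}^2$ charged by the MF-UCB bound.

\begin{center}
\begin{tabular}{cccccc}
\hline
Arm & $\mu_{k,1}$ & $\mu_k$ & Best $m$ & $c_k$ & MF-UCB\\
\hline
I & 0.30 & 0.40 & 1 & 25 & 25\\
II & 0.47 & 0.67 & 1 & 1111 & 111111\\
III & 0.47 & 0.30 & 2 & 625 & 625\\
\hline
\end{tabular}
\end{center}

On Arm II, the fixed threshold loses a factor of $100$. Arms II and III look identical at the cheap fidelity, yet their best fidelities differ. Thus no choice of switching threshold is right for both.

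\section{CONCLUSION}

Pooling samples across fidelities and intersecting the resulting confidence bounds closes the regret gap in the multi-fidelity bandit. Not knowing the best fidelity is free asymptotically, and at finite budgets it adds order $M$ to $\log\Lambda$. The finite-budget constants have not been optimized, and the algorithm needs to know $\Lambda$. It remains open to find the optimal overhead for each individual list of costs and bias bounds, and the optimal $\delta$-independent terms in Theorem \ref{bai}.

\section*{APPENDIX A: Proof of Theorem \ref{upper}}

Generate in advance the outcomes of the opening stage and of all potential calls, ignoring the budget. The calls are independent of each other and of the opening stage. Running out of budget can only reduce the costs bounded below.

\emph{The optimal arm.} Let $\mathcal A$ be the event that $q_{1k_*}$ and the values of the first $\lfloor\Lambda\rfloor$ calls of $k_*$ are all at least $\mu_*$. Given the initial averages, Chernoff's bound gives
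\begin{align*}
\Pr\{Nd^+(\bar X,\mu_{k_*,\hat m})>\log\Lambda\}\le1/\Lambda .
\end{align*}
Outside this event, \eqref{q1} is at least $\nu_{k_*,\hat m}\ge\mu_*$. By Lemma \ref{valid}, each call falls below $\mu_*$ with probability at most $\Lambda^{-2}$. Hence $\Pr\{\mathcal A^c\}\le2/\Lambda$, and $\mathcal A^c$ contributes at most $2\max_k\Delta_k$ to the regret.

A completed call costs at least $1$, so $q_{k_*}\ge\mu_*$ throughout on $\mathcal A$. On this event, no arm is selected after its index falls below $\mu_*$.

\emph{Episodes.} Fix a sub-optimal arm $k$. Let $T_k$ be the cost of its episodes up to and including the first that returns a value below $\mu_*$. Let $j_0$ be the least $j$ with $2^j\ge32c_k^L$. By Lemma \ref{episode} and independence,
\begin{align}\label{Tk}
\E T_k&\le45\Big(2^{j_0}+\sum_{i\ge0}4^{-i}2^{j_0+i}\Big)\nonumber\\
&=135\cdot2^{j_0}\le8640\,c_k^L .
\end{align}

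\emph{Opening stage.} Let $O_k$ be the amount this stage spends on arm $k$. It is zero if $n_0=0$. If $n_0\ge1$, then every $\lambda_m\le\sqrt{\log\Lambda}$. With $\tilde\kappa_k=\hat\kappa_k$ when $\hat\kappa_k\le\sqrt{n_0}$, and $\tilde\kappa_k=0$ otherwise,
\begin{align}\label{Ok}
O_k\le2\sqrt{\log\Lambda}+(1+n_0^{-1/4})\tilde\kappa_k\log\Lambda .
\end{align}
If $c_k\ge\sqrt{n_0}$, then $\tilde\kappa_k\le c_k$. Otherwise, let $m$ attain $c_k$, so that $g_{k,m}^2\ge n_0^{-1/2}$. The variable $\hat\mu_{k_*,M}-\zeta_m-\hat\mu_{k,m}$ has mean $g_{k,m}$ and variance proxy $2/n_0$. If it is at least $g_{k,m}/2$, then $\hat\kappa_k\le8c_k$. Therefore, in both cases,
\begin{align}\label{tail}
\E\big[\tilde\kappa_k\mathds{1}\{\tilde\kappa_k>8c_k\}\big]\le\sqrt{n_0}\,e^{-\sqrt{n_0}/16}<6 .
\end{align}
It follows that $\E\tilde\kappa_k\le14c_k$ and $\E O_k\le30c_k\log\Lambda\le30c_k^L$.

\emph{Finite budgets.} Since $T_k$ is independent of $q_{1k}$,
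\begin{align}\label{dec}
R_\Lambda\le{}&\sum_k\Delta_k\big(\E O_k+\Pr\{q_{1k}\ge\mu_*\}\,\E T_k\big)\nonumber\\
&+2\max_k\Delta_k .
\end{align}
As $c_k^L\ge1$, this is at most $8672H_L$, which proves \eqref{main}.

\emph{Large budgets.} Fix an interior instance and let $\Lambda\to\infty$, so that $n_0\to\infty$. Write $d_{k,m}=d^+(\mu_{k,m},\mu_*-\zeta_m)$. The function $d^+$ is Lipschitz near these points, so $\hat d_{k,m}=d_{k,m}+O_P(n_0^{-1/2})$. Thus $\tilde\kappa_k\to\kappa_k$ in probability. The middle term of \eqref{tail} tends to zero, so $\E\tilde\kappa_k\to\kappa_k$. By \eqref{Ok}, $\E O_k\le(\kappa_k+o(1))\log\Lambda$.

With probability tending to one, $\hat\kappa_k\le\sqrt{n_0}$, the number $d_{k,\hat m}$ is bounded away from zero, and $N$ is of order $\log\Lambda\ge n_0$. Hence $\bar X=\mu_{k,\hat m}+O_P(n_0^{-1/2})$, and
\begin{align*}
\frac{Nd^+(\bar X,\mu_*-\zeta_{\hat m})}{\log\Lambda}\ge(1+n_0^{-1/4})\big(1-O_P(n_0^{-1/2})\big).
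\end{align*}
The right side exceeds $1$ with probability tending to one, and then $q_{1k}<\mu_*$. Finally, $c_k^L\le L_M\lambda_M/\Delta_k^2$, so \eqref{Tk} gives $\E T_k=O(\log\Lambda)$. Substituting in \eqref{dec} proves \eqref{asym}. \hfill$\square$

\section*{APPENDIX B: Proof of Theorem \ref{lower}}

We use three standard facts \cite{ls}. The relative entropy between the laws of the history under two instances, up to a bounded stopping time, is
\begin{align}\label{chain}
\KL=\sum_{k,m}\E[N_{k,m}]\,d(\mu_{k,m},\mu'_{k,m}).
\end{align}
Here $N_{k,m}$ counts observed samples, and $\E$ refers to the first instance. For any two laws with relative entropy $\KL$ and any event $E$, Pinsker's inequality gives $2(\Pr E-\Pr'E)^2\le\KL$. The Bretagnolle--Huber inequality gives $\Pr E+\Pr'E^c\ge\frac12e^{-\KL}$.

To \emph{raise arm $k$ to $\theta$}, where $\mu_k\le\theta\le1$, replace each $\mu_{k,m}$ by $\max\{\mu_{k,m},\theta-\zeta_m\}$. The true mean becomes $\theta$, and Assumption \ref{as} is preserved. If $\theta>\mu_*$, the event $\{B_k>\Lambda/2\}$ shows that the regrets before and after raising satisfy
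\begin{align}\label{two}
R_\Lambda+R'_\Lambda\ge\frac\Lambda4\min\{\Delta_k,\theta-\mu_*\}e^{-\KL}.
\end{align}

\emph{Part (i).} Raise a sub-optimal arm $k$ to $\theta\in(\mu_*,1)$. By \eqref{two} and the hypothesis, $\KL\ge(1-o(1))\log\Lambda$. By \eqref{chain},
\begin{align*}
\KL\le\E[B_k]\max_m\frac{d^+(\mu_{k,m},\theta-\zeta_m)}{\lambda_m}.
\end{align*}
Let $\Lambda\to\infty$ and then $\theta\downarrow\mu_*$. This gives $\liminf\E[B_k]/\log\Lambda\ge\kappa_k$. Multiply by $\Delta_k$ and sum.

\emph{Part (ii): the instances.} An arm of \emph{type $0$} has mean $\frac12-\zeta_i$ at every fidelity $i$. For $0<g\le\Delta$, an arm of \emph{type $(j,g)$} has true mean $\frac12-\Delta$, and mean
\begin{align*}
\tfrac12-\zeta_i-g\,\mathds{1}\{i=j\}
\end{align*}
at each fidelity $i<M$. Both types satisfy Assumption \ref{as}. All means used below lie in $[1/8,5/8]$, where $d(x,y)\le10(x-y)^2$ for both reward families.

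\emph{Proof of \eqref{nec1}.} Let one arm have type $0$ and all others type $(m,\Delta)$. Then $H_L\le(K-1)L_m\lambda_m/\Delta$. Hence some sub-optimal arm $k$ has $\E B_k\le L_m\lambda_m/\Delta^2$. Raise it to $\frac12+\epsilon$, where $\epsilon=\Delta/\sqrt{\lambda_m}$.

Its means change by at most $2\Delta$ at fidelities $m$ and $M$, and by $\epsilon$ elsewhere. The relative entropy per unit cost is thus at most $40\Delta^2/\lambda_m$, and $\KL\le40L_m$. In the raised instance, every other arm has gap at most $2\Delta$ and margin at least $\epsilon$ at fidelity $m$. So $R'_\Lambda\le2KL_m\lambda_m^2/\Delta$. Now \eqref{two} gives
\begin{align*}
12L_me^{40L_m}\ge\frac{\Lambda\Delta^2}{K\lambda_m^{5/2}} .
\end{align*}
Since $12L_m\le e^{12L_m}$, we obtain \eqref{nec1}.

\emph{Proof of \eqref{nec2}.} Put $B=P/\Delta^2$ and $\sigma=\sum_{j<M}1/L_j$. For $j<M$, let
\begin{align*}
g_j=\sqrt{L_j\lambda_j/B}\le\Delta,\qquad p_j=\frac1{\sigma L_j}.
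\end{align*}
Under the law $Q$, each arm independently has type $(j,g_j)$ with probability $p_j$. The law $Q_k$ is the same, except that arm $k$ has type $0$. Under $Q_k$, every other arm $i$ has gap $\Delta$ and $c_i^L\le B$. The expected amount spent on these arms is therefore at most $KB$.

Let $b_k$ be the amount spent on arm $k$ within the first $48KB\le\Lambda$ units of budget, and let $E_k=\{b_k>72B\}$. Some $k$ has $\E_Qb_k\le48B$, and for this $k$ we have $Q(E_k)\le2/3$. On $E_k^c$ the other arms receive at least $12KB$, so $Q_k(E_k)\ge11/12$.

Stop the history just before the outcome of the first pull that takes the spending on $k$ above $72B$, or the total spending to at least $48KB$. The stopped history determines $E_k$, and $\sum_m\lambda_mN_{k,m}\le72B$. Apply Pinsker's inequality, the joint convexity of relative entropy, and \eqref{chain}:
\begin{align*}
\frac18&\le10\,\E_{Q_k}\Big[\sum_{j<M}p_jg_j^2N_{k,j}+\Delta^2N_{k,M}\Big]\\
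&=\frac{10}{B}\,\E_{Q_k}\Big[\frac1\sigma\sum_{j<M}\lambda_jN_{k,j}+PN_{k,M}\Big]\\
&\le720\max\Big\{\frac1\sigma,\frac P{\lambda_M}\Big\}.
\end{align*}
This is \eqref{nec2}. \hfill$\square$

\section*{APPENDIX C: Proof of Theorem \ref{bai}}

\emph{Procedure.} Episode $j\ge1$ of an arm now consists of two calls with $s=2^j$, $F=\{m:\lambda_m\le2^j\}$ and $\ell_j=\log(4Kj^2/\delta)$. The first gives an upper bound on $\mu_k$. The second is applied to the samples $1-X$, and one minus its value is a lower bound on $\mu_k$. By Lemma \ref{valid}, the episode costs at most $\pi_j=2^{j+1}(29M+4\ell_j)$. Each arm keeps its smallest upper bound and its largest lower bound, initially $+\infty$ and $-\infty$.

We use a two-candidate rule in the style of \cite{lucb}. In each step, the two arms with the largest upper bounds each receive one unit of credit. An arm whose credit reaches the price $\pi_j$ of its next episode pays that price and runs the episode. The procedure stops and names an arm once its lower bound exceeds the upper bounds of all other arms. The total cost is at most twice the number of steps.

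\emph{Upper bound.} Let $\mathcal E$ be the event that all bounds of all potential episodes are valid. By Lemma \ref{valid}, $\Pr\{\mathcal E^c\}\le2K\sum_je^{-\ell_j}<\delta$. On $\mathcal E$, no wrong arm is named.

Fix $\theta\in(\mu_{(2)},\mu_*)$ with $\sum_kc_k(\theta)\le2G$. Call an arm $k\ne k_*$ \emph{settled} once its upper bound is below $\theta$. Call $k_*$ settled once its lower bound is above $\theta$.

On $\mathcal E$, every step credits an unsettled arm. Indeed, one of the two credited arms has the largest upper bound among the sub-optimal arms, so it is unsettled if any sub-optimal arm is. If none is, then $k_*$ has the largest upper bound, and it is unsettled because the procedure has not stopped.

Let $J_k$ be the first episode that settles arm $k$. While unsettled, this arm is credited at most $1+\sum_{j\le J_k}\pi_j$ times. By Lemma \ref{width}, each episode with $2^j\ge16c_k(\theta)$ settles it with probability at least $3/4$. Summing as in \eqref{Tk}, the number of steps $T$ satisfies
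\begin{align}\label{weak}
\E[T\mathds{1}\{\mathcal E\}]\le C''G\Big(\log\frac K\delta+M+\log\log(4G)\Big)
\end{align}
for a universal $C''$.

To remove the indicator, we use the parallel simulation of \cite{chenli}. Run independent copies $i=1,2,\dots$ with error parameters $\delta4^{-i}$. Advance copy $i$ by one step every $2^i$ rounds, and return the first answer. The error probability is below $\delta$, and the cost by round $t$ is at most $2t$. Almost surely some event $\mathcal E_i$ holds. Considering the first such $i$, the expected number of rounds is at most
\begin{align*}
\sum_{i\ge1}2^i\,4^{-(i-1)}\,\E[T_i\mathds{1}\{\mathcal E_i\}].
\end{align*}
Together with \eqref{weak}, this proves the upper bound.

\emph{Lower bound.} Let $\beta=\log\frac1{2.4\delta}$. For a $\delta$-correct procedure and two instances with different unique optimal arms, the sum in \eqref{chain}, taken at the stopping time, is at least $\beta$ \cite{kcg}. Let $e_k$ be the expected amount spent on arm $k$, which we may assume finite.

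Fix $k\ne k_*$ and $\theta\in[\mu_{(2)},\mu_*)$. Raise $k$ to $\theta+\epsilon$, and replace each $\mu_{k_*,m}$ by $\min\{\mu_{k_*,m},\theta+\zeta_m\}$. The new instance satisfies Assumption \ref{as} and has the unique optimal arm $k$. Letting $\epsilon\downarrow0$ gives
\begin{align*}
\frac{e_{k_*}}{c_{k_*}(\theta)}+\frac{e_k}{c_k(\theta)}\ge2\beta .
\end{align*}
At $\theta=\mu_{(2)}$, the second term vanishes for a second-best arm, so the first term is at least $2\beta$. The first term is continuous in $\theta$ and tends to $0$ as $\theta\uparrow\mu_*$. It therefore equals $\beta$ at some $\theta\in(\mu_{(2)},\mu_*)$. At this $\theta$, we have $e_k\ge\beta c_k(\theta)$ for every arm, and hence $\sum_ke_k\ge\beta G$. \hfill$\square$

\end{document}
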